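# Fractional Programming and the Half-Line Principle on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lara's Frank-Wolfe type theorem can be read as a half-line principle: on an asymptotically linear convex set, the ratio of a quadratic function to a positive affine function attains its infimum if it does so on every feasible half-line. We determine all closed convex subsets of $\mathbb R^n$ on which this principle holds. They are the sets that have no asymptotes and lie at finite Hausdorff distance from a polyhedron. This class is strictly larger than that of asymptotically linear convex sets. It does not change if the objectives are restricted to convex quadratic functions, or extended to ratios of two quadratic functions with positive denominator. For the latter we give a necessary and sufficient existence condition on every set of the class. On a semialgebraic closed convex set, the principle holds in degree three iff the set agrees with a polyhedron outside a ball. In degree four or more, it holds on a closed convex set iff the set is compact or one-dimensional.

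*Keywords:* Asymptotic cones, asymptotes, Frank-Wolfe theorem, Eaves theorem, quadratic fractional programming, cubic programming.

*2020 Mathematics Subject Classification:* 90C20, 90C26, 90C32, 52A20.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a nonempty closed convex set, and let $h,g$ be polynomials with $g>0$ on $K$. We are concerned with the existence of solutions of

$$\min_{x\in K} f(x),\qquad f:=\frac hg. \tag{1}$$

The basic case is the quadratic fractional problem, in which $h(x)=\frac12x^\top Ax+a^\top x+\alpha$ with $A$ symmetric, and $g(x)=b^\top x+\beta$ (see [5, 15]). For $g\equiv1$ it is the quadratic programming problem.

Lara [15, Theorem 4.1(b)] proved that the quadratic fractional problem has a solution if, for every $u$ in the asymptotic cone $K^\infty$,

$$u^\top Au\ge0,\qquad\text{and}\qquad u^\top Au=0\ \Longrightarrow\ \langle\nabla h(x)-f(x)b,u\rangle\ge0,\ \ \forall\,x\in K. \tag{2}$$

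The theorem is stated for a half-space, and its proof only uses that $K$ is *asymptotically linear*.

Condition (2) has a simple meaning. If $u^\top Au\ne0$, then $f(x+tu)\to\pm\infty$ as $t\to+\infty$, according to the sign of $u^\top Au$. If $u^\top Au=0$, the derivative of $t\mapsto f(x+tu)$ has the constant sign of $\langle\nabla h(x)-f(x)b,u\rangle$. Hence the theorem is an instance of the following *half-line principle*:

$$f\text{ attains its infimum on every half-line in }K\quad\Longrightarrow\quad f\text{ attains its infimum on }K. \tag{H}$$

For quadratic functions, (H) is due to Eaves [7] on polyhedra, and to Flores-Bazán and Cárcamo [8] on asymptotically linear convex sets. Nghi [21] studied quadratic fractional problems, without requiring a linear denominator, on a class of convex sets containing the asymptotically linear ones. For cubic polynomials on polyhedra, (H) follows from [1, 12] and [3]; see also [22]. These works give sufficient conditions on $K$. We ask instead: *on which convex sets is (H) true?*

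A related property is that every quadratic function bounded below on $K$ attains its infimum. It holds for polyhedra [9], for sums of a compact set and a polyhedral cone [14], and for polyhedra cut by one convex quadratic [17] or convex polynomial [16] inequality. Martínez-Legaz, Noll and Sosa [18, 19] call such sets *Frank-Wolfe sets*. They characterize them among sums of a compact set and a closed convex cone, and show that in general the absence of asymptotes is necessary but not sufficient. Principle (H) is stronger, because it does not assume boundedness from below. For example, $\{x\in\mathbb R^2:x_2\ge x_1^2\}$ is a Frank-Wolfe set on which (H) fails for $f(x)=x_1$.

In this paper we obtain the following answer, where $d$ bounds the degrees of $h$ and $g$.

| Degree | (H) holds on $K$ for all such $f$ iff |
|---|---|
| $d=2$ | $K$ has no asymptotes and is at finite Hausdorff distance from a polyhedron |
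| $d=3$, $K$ semialgebraic | $K$ agrees with a polyhedron outside a ball |
| $d\ge4$ | $K$ is compact or one-dimensional |

In each row the same class is obtained from polynomial objectives alone. In particular, the first row is the exact range of validity, among closed convex sets, of the theorems of Eaves and Lara. It contains sets on which the usual proof, which moves a minimizing sequence backwards along its asymptotic direction, is not available. We use instead an expansion of the sequence along asymptotic directions of all orders. The second row is false without semialgebraicity, and we do not characterize general convex sets in degree three.

The paper is organized as follows. Section 2 collects notation and known facts. In Section 3 we introduce asymptotically exact sets and describe them geometrically. Section 4 contains the existence theorem in degree two and its converse. Section 5 deals with higher degrees.

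## 2. Preliminaries and basic definitions

We write $\mathbb B_r$ for the open ball of radius $r$ centered at the origin. The relative interior, linear span and convex hull are denoted by ri, span and conv. The positive polar of a cone $D$ is $D^*$. Polyhedra are convex, and a quadratic function is a polynomial of degree at most two.

### 2.1. Asymptotic cones and asymptotes

The *asymptotic cone* $K^\infty$ of a nonempty set $K$ consists of the limits of sequences $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. If $K$ is closed and convex, then $K^\infty$ is a closed convex cone and $K+K^\infty=K$. For a linear map $L$ one always has $L(K^\infty)\subseteq L(K)^\infty$, with equality when $K$ is a polyhedron.

A nonempty closed set $K$ is *asymptotically linear* [2, Definition 2.3.1] if, whenever $\rho>0$, $x_k\in K$, $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u$, one has $x_k-\rho u\in K$ for large $k$. Polyhedra have this property. Note that any such sequence satisfies

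$$\|x_k-u\|<\|x_k\|\quad\text{for large }k. \tag{3}$$

An *asymptote* of $K$ is an affine subspace $M$, of any dimension, with $M\cap K=\emptyset$ and $\operatorname{dist}(M,K)=0$. We use the following facts.

* **(F1)** For a closed convex set $K$, the following are equivalent: $K$ has no asymptotes; all linear images of $K$ are closed; $K+V$ is closed for every subspace $V$. See [13] and [19, Theorem 1, Proposition 7].
* **(F2)** A convex cone all of whose linear images are closed is polyhedral. See [20] and [19, Lemma 1].
* **(F3)** The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [11].
* **(F4)** If $C$ is nonempty, closed and convex and $0\notin C$, then $C^\infty\cup\bigcup_{t>0}tC$ is a closed convex cone [23, Theorem 9.6].

### 2.2. Radially solvable functions

**Definition 2.1.** A *fractional function of degree at most $d$* on $K$ is a ratio $f=h/g$ of polynomials of degree at most $d$ with $g>0$ on $K$. It is *radially solvable* on $K$ if it attains its infimum on every closed half-line contained in $K$.

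A polynomial is radially solvable iff it is bounded below on each such half-line. Given $d\ge1$, let $h_d$ and $g_d$ be the homogeneous parts of degree $d$ of $h$ and $g$, possibly zero.

**Lemma 2.2.** *Let $K$ be nonempty, closed and convex, and let $f=h/g$ be a radially solvable fractional function of degree at most $d$ on $K$. Then there is $x_0\in K$ with $h_d-f(x_0)g_d\ge0$ on $K^\infty$.*

**Proof.** Set $D=K^\infty$ and $V=\operatorname{span}D$. Since $g>0$ on $K$, we have $g_d\ge0$ on $D$. If $g_d$ vanishes on $D$, any $x_0$ works, because $h_d(u)<0$ with $u\in D$ would give $f(x_0+tu)\to-\infty$.

Otherwise $U=\{v\in\operatorname{ri}D:g_d(v)>0\}$ is nonempty and open in $V$. Put $r=h_d/g_d$ and fix $x\in K$, $v\in U$. For each $w\in V$, the point $x+w+tv$ lies in $K$ for large $t$, and

$$f(x+w+tv)=r(v)+\frac{\langle\nabla r(v),w\rangle+c}{t}+O(t^{-2}),$$

where $c$ does not depend on $w$. If the numerator were positive, $f$ would stay strictly above its limit on some half-line, which is excluded. As $w\in V$ is arbitrary, $\nabla r(v)\perp V$.

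Thus $r$ equals a constant $r_0$ on a ball of $V$ contained in $U$, and so the polynomial $h_d-r_0g_d$ vanishes on $V$. The number $r_0$ is the limit of $f$ along a half-line in $K$. A minimizer $x_0$ on that half-line satisfies $f(x_0)\le r_0$, and the result follows. $\square$

## 3. Asymptotically exact sets

### 3.1. Expansion of sequences

**Definition 3.1.** A nonempty closed set $K\subseteq\mathbb R^n$ is *asymptotically exact* if, for every linear map $L$ from $\mathbb R^n$ to a Euclidean space,

$$L(K)\text{ is closed}\qquad\text{and}\qquad L(K)^\infty=L(K^\infty).$$

**Lemma 3.2.** *Let $K$ be asymptotically exact. Every sequence in $K$ has a subsequence of the form*

$$x_k=y_k+\sum_{i=1}^m t_k^iu_i,\qquad y_k\to\bar x\in K,\quad u_1,\dots,u_m\in K^\infty, \tag{4}$$

*where $0\le m\le n$ and*

$$0<t_k^i\to+\infty,\qquad t_k^{i+1}/t_k^i\to0. \tag{5}$$

**Proof.** We pass to subsequences without relabelling. Suppose that $x_k=z_k+\sum_{i\le j}t_k^iu_i$, where $u_1,\dots,u_j\in K^\infty$ are linearly independent, the coefficients satisfy (5), and $z_k=o(t_k^j)$ if $j\ge1$. This holds trivially for $j=0$.

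Let $V=\operatorname{span}\{u_1,\dots,u_j\}$, and let $L$ be the orthogonal projection onto $V^\perp$. A term in $V$ of size $o(t_k^j)$ can be absorbed in the sum without affecting (5). Hence we may assume that $z_k=Lx_k\in L(K)$.

If $\{z_k\}$ is bounded, we may assume that $z_k\to z$. Since $L(K)$ is closed, $z=L\bar x$ with $\bar x\in K$. Setting $y_k=z_k+\bar x-z$ and absorbing $z-\bar x\in V$, we obtain (4).

Otherwise we may assume that $s_k:=\|z_k\|\to+\infty$ and $z_k/s_k\to w$. Then $0\neq w\in L(K)^\infty$, so $w=Lu_{j+1}$ with $u_{j+1}\in K^\infty\setminus V$, and

$$z_k=s_ku_{j+1}+s_k(w-u_{j+1})+o(s_k).$$

We absorb the middle term, which lies in $V$, and set $t_k^{j+1}=s_k$. This gives the initial situation with $j+1$ in place of $j$. By linear independence, it can happen at most $n$ times. $\square$

Expansions of sequences on successive scales are known; see [6]. When $m\ge2$, $u_2$ is a second order asymptotic direction at $u_1$ in the sense of [10]. The point of Lemma 3.2 is that all the $u_i$ can be taken in $K^\infty$, and $\bar x$ in $K$.

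### 3.2. Characterization results

**Theorem 3.3.** *For a nonempty closed convex set $K$, the following assertions are equivalent:*

(a) *$K$ is asymptotically exact.*

(b) *$K$ has no asymptotes and is at finite Hausdorff distance from a polyhedron.*

(c) *$K^\infty$ is polyhedral, $\langle a,\cdot\rangle$ is bounded below on $K$ for every $a\in(K^\infty)^*$, and $K+\operatorname{span}F$ is closed for every face $F$ of $K^\infty$.*

(d) *Every sequence in $K$ has a subsequence whose distance to some polyhedron $P\subseteq K$ tends to zero.*

**Proof.** Set $D=K^\infty$.

(a) $\Rightarrow$ (b): There are no asymptotes, by (F1). Each $L(D)=L(K)^\infty$ is closed, so by (F2),

$$D=\{u:\langle a_j,u\rangle\ge0,\ j=1,\dots,r\}. \tag{6}$$

Exactness for $L=\langle a_j,\cdot\rangle$ shows that $\beta_j=\inf_K\langle a_j,\cdot\rangle$ is finite. The polyhedron $P=\{x:\langle a_j,x\rangle\ge\beta_j,\ \forall j\}$ is the sum of a polytope and $D$. Since $x_0+D\subseteq K\subseteq P$ for any $x_0\in K$, the Hausdorff distance between $K$ and $P$ is finite.

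(b) $\Rightarrow$ (c): Sets at finite Hausdorff distance have the same asymptotic cone, and the same linear forms are bounded below on them. Closedness follows from (F1).

(c) $\Rightarrow$ (d): Write $D$ as in (6) and let $x_k\in K$. Along a subsequence, $\langle a_j,x_k\rangle$ converges for $j$ in some set $J$ and tends to $+\infty$ for $j\notin J$. Let $V=\{u:\langle a_j,u\rangle=0,\ j\in J\}$, and write $x_k=p_k+v_k$ with $p_k\in V^\perp$ and $v_k\in V$.

Since the $a_j$, $j\in J$, span $V^\perp$, the sequence $p_k$ has a limit $p$. Hence $\langle a_j,v_k\rangle\to+\infty$ for $j\notin J$. It follows that the face $F=D\cap V$ has nonempty interior in $V$, so $V=\operatorname{span}F$ and $K+V$ is closed. As $p_k\in K+V$, we get $p=\bar x+v$ with $\bar x\in K$ and $v\in V$. For large $k$,

$$x_k-(p_k-p)=\bar x+(v+v_k)\in\bar x+D.$$

Thus $P=\bar x+D$ has the required property.

(d) $\Rightarrow$ (a): Let $x_k\in K$, and take a subsequence and $P$ as in (d). If $Lx_k\to z$, then $z$ lies in the closed set $L(P)\subseteq L(K)$. If $Lx_k/t_k\to w$ with $t_k\to+\infty$, then $w\in L(P)^\infty=L(P^\infty)\subseteq L(D)$. $\square$

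Once $K^\infty$ is known to be polyhedral, (c) requires only finitely many checks: one for each generator of $(K^\infty)^*$ and one for each face.

**Corollary 3.4.** *The class of asymptotically exact convex sets is stable under affine images, finite products, finite sums and nonempty finite intersections.*

**Proof.** Affine images and products are closed and inherit (d), and sums are images of products. Let $x_k\in K_1\cap K_2$. Along a subsequence, $\operatorname{dist}(x_k,P_i)\to0$ for polyhedra $P_i\subseteq K_i$. Since $P_1-P_2$ is closed, $P_1\cap P_2\neq\emptyset$. Then $\operatorname{dist}(x_k,P_1\cap P_2)\to0$ by (F3). $\square$

By contrast, Frank-Wolfe sets are not stable under products, sums or intersections [19]. We now compare our class with the one used in [8, 15]. The first assertion below and the "if" part of the second are essentially in [2, Section 2.3].

**Proposition 3.5.** *Every asymptotically linear set is asymptotically exact. A nonempty closed convex set is asymptotically linear iff it is the sum of a compact convex set and a polyhedral cone.*

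**Proof.** Let $K$ be asymptotically linear and $L$ linear. For $z\in L(K)$, let $x(z)$ be a point of least norm in $K\cap L^{-1}(z)$. Suppose that $\|x(z_k)\|/(1+\|z_k\|)\to+\infty$. Along a subsequence, $x(z_k)/\|x(z_k)\|\to u\in\ker L$, and by (3) the point $x(z_k)-u$ contradicts minimality. Hence $\|x(z)\|\le c(1+\|z\|)$ for some $c$. This gives both conditions of Definition 3.1.

Suppose that $K$ is also convex. Then $D=K^\infty$ is polyhedral by Theorem 3.3. For $x\in K$, let $y(x)$ be the point of least norm in $K\cap(x-D)$. These points form a bounded set, since otherwise some $y(x_k)-u$ with $u\in D$ would again contradict minimality. Thus $K=(K\cap\operatorname{cl}\mathbb B_r)+D$ for large $r$.

Conversely, let $K=C+D$ with $C$ compact and $D$ a polyhedral cone. Let $x_k=c_k+d_k$ with $c_k\in C$, $d_k\in D$, $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u$. Then $d_k/\|d_k\|\to u$, so $d_k-\rho u\in D$ for large $k$. $\square$

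**Example 3.6.** Consider the closed convex semialgebraic set

$$K=\{x\in\mathbb R^3:\ x_1^4\le x_2\le1,\ \ x_1^2\le x_2x_3,\ \ x_3\ge0\}.$$

It is the epigraph of a classical unbounded convex function with compact domain (compare [23, Section 10]). We have $K\subseteq[-1,1]\times[0,1]\times\mathbb R_+$ and $K^\infty=\mathbb R_+e_3$. Moreover, $K+\mathbb Re_3=\{x:x_1^4\le x_2\le1\}$ is closed. By Theorem 3.3(c), $K$ is asymptotically exact.

The points $(k^{-1},k^{-4},k^2)\in K$ go to infinity in the direction $e_3$, and subtracting any positive multiple of $e_3$ takes them out of $K$. So $K$ is not asymptotically linear. Nor is it the sum of a compact set and a closed convex cone. $\square$

## 4. Quadratic fractional programming

In this section both $h$ and $g$ are quadratic functions, with Hessians $A$ and $B$. The case of an affine denominator is $B=0$.

### 4.1. An existence theorem

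**Lemma 4.1.** *Let $\{x_k\}$ satisfy (4)-(5), and let $q$ be a quadratic function with Hessian $Q$ such that $\{q(x_k)\}$ is bounded above. Suppose that, for every $i$,*

$$u_i^\top Qu_i\ge0,\qquad\text{and}\qquad u_i^\top Qu_i=0\ \Longrightarrow\ \langle\nabla q(x_k),u_i\rangle\ge0,\ \ \forall\,k.$$

*Then $q(\bar x)\le\liminf_k q(x_k)$.*

**Proof.** We show by induction on $j$ that $u_i^\top Qu_l=0$ for all $i,l\le j$. There is nothing to prove for $j=0$. Assume it for some $j\le m$, and set $z_k=x_k-\sum_{i\le j}t_k^iu_i$. For $i\le j$ we have

$$\delta_k^i:=\langle\nabla q(z_k),u_i\rangle=\langle\nabla q(x_k),u_i\rangle\ge0,$$

and

$$q(x_k)=q(z_k)+\sum_{i\le j}t_k^i\delta_k^i. \tag{7}$$

If $j<m$, put $s_k=t_k^{j+1}$, so that $z_k/s_k\to u_{j+1}$. By (7), $q(z_k)$ is bounded above. Dividing by $s_k^2$ gives $u_{j+1}^\top Qu_{j+1}\le0$, hence $u_{j+1}^\top Qu_{j+1}=0$. Also by (7), there is a constant $c$ with $0\le t_k^i\delta_k^i\le cs_k^2$ for $i\le j$. Since $s_k/t_k^i\to0$,

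$$u_i^\top Qu_{j+1}=\lim_k\delta_k^i/s_k=0.$$

This completes the induction. For $j=m$, (7) gives $q(x_k)\ge q(y_k)\to q(\bar x)$. $\square$

Applied to a minimizing sequence, Lemmas 3.2 and 4.1 already show that (2) with $g\equiv1$ implies existence on every asymptotically exact set, convex or not. Our first main result treats ratios on convex sets.

**Theorem 4.2.** *Let $K$ be convex and asymptotically exact, and let $f=h/g$ be a fractional function of degree at most two on $K$. Then $\operatorname{argmin}_Kf\neq\emptyset$ iff there is $\lambda\in f(K)$ for which the following assertions hold:*

(a) *$u^\top(A-\lambda B)u\ge0$ for all $u\in K^\infty$.*

(b) *If $u\in K^\infty$ and $u^\top Au=u^\top Bu=0$, then*

$$\big\langle\nabla h(x)-\min\{f(x),\lambda\}\nabla g(x),\,u\big\rangle\ge0,\quad\forall\,x\in K.$$

**Proof.** ($\Rightarrow$) Take $\lambda=\min_Kf$. For $x\in K$ and $u\in K^\infty$, the polynomial $t\mapsto(h-\lambda g)(x+tu)$ is nonnegative on $\mathbb R_+$. This gives (a) and (b).

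($\Leftarrow$) Suppose that $\nu=\inf_Kf\in[-\infty,+\infty[$ is not attained. Then $\tilde f=\min\{f,\lambda\}$ is continuous and greater than $\nu$ on $K$. Put $D=K^\infty$ and $D_0=\{u\in D:u^\top Au=u^\top Bu=0\}$. Since $g>0$ on $K$,

$$u^\top Bu\ge0\ \ (u\in D),\qquad\langle\nabla g(x),u\rangle\ge0\ \ (u\in D_0,\ x\in K). \tag{8}$$

We claim that for each $u\in D_0$ there is a real number $\mu_u>\nu$ such that

$$\langle\nabla h(x)-\mu\nabla g(x),u\rangle\ge0,\quad\forall\,x\in K,\ \forall\,\mu\le\mu_u. \tag{9}$$

Consider the affine map $\pi(x)=(\langle\nabla h(x),u\rangle,\langle\nabla g(x),u\rangle)$ and the convex cones

$$W_\mu=\{(r,s)\in\mathbb R^2:\ s\ge0,\ r\ge\mu s\},$$

which increase as $\mu$ decreases. It suffices to show that $C=\pi(K)$ lies in some $W_\mu$ with $\mu>\nu$. By (b) and (8), $\pi(x)\in W_{\tilde f(x)}$ for every $x\in K$. There are two cases.

(i) Suppose that $\pi(x^*)=0$ for some $x^*\in K$. Fix $\mu\in\,]\nu,\tilde f(x^*)[$. For $x\in K$ and small $\theta>0$, continuity of $\tilde f$ gives

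$$\theta\pi(x)=\pi(x^*+\theta(x-x^*))\in W_\mu.$$

Hence $C\subseteq W_\mu$.

(ii) Suppose that $0\notin C$. By exactness, $C$ is closed and $C^\infty=\{(u^\top Av,u^\top Bv):v\in D\}$. The quadratic forms of $A-\lambda B$ and $B$ are nonnegative on the convex cone $D$ and vanish at $u$. Therefore $u^\top(A-\lambda B)v\ge0$ and $u^\top Bv\ge0$ for $v\in D$, that is, $C^\infty\subseteq W_\lambda$.

By (F4), $C^\infty\cup\bigcup_{t>0}tC$ is a closed convex cone in the plane, so it is finitely generated. Each generator lies in some $W_\mu$ with $\mu>\nu$. The least of these finitely many values of $\mu$ proves the claim.

Now take a minimizing sequence, which we may assume to have the form (4). Let $\mu\in\,]\nu,\lambda[$ satisfy $\mu\le\mu_{u_i}$ for all $u_i\in D_0$, and put $q=h-\mu g$. Its Hessian is $(A-\lambda B)+(\lambda-\mu)B$. The associated form is nonnegative on $D$ and vanishes there only on $D_0$. Moreover, $q(x_k)\le0$ for large $k$.

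By (9), Lemma 4.1 applies and yields $q(\bar x)\le0$, that is, $f(\bar x)\le\mu$. The point $\bar x\in K$ does not depend on $\mu$. Letting $\mu\downarrow\nu$ gives $f(\bar x)\le\nu$, a contradiction. $\square$

**Remark 4.3.** (i) For $B=0$, [15, Theorem 4.1] gives the sufficient condition (2), and a necessary condition in which $f(x)$ is replaced by $\nu$. Neither characterizes existence. The first fails for $x_2/(1+x_1)$ on $\mathbb R_+^2$, and the second holds for $1/(1+x)$ on $\mathbb R_+$. Theorem 4.2 closes this gap.

(ii) Necessary and sufficient conditions on a particular class of convex sets are proposed in [21], and we claim no priority on that class. The next result shows that the class in Theorem 4.2 is the largest possible. $\square$

### 4.2. The converse

**Theorem 4.4.** *For a nonempty closed convex set $K\subseteq\mathbb R^n$, the following assertions are equivalent:*

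(a) *$K$ has no asymptotes and is at finite Hausdorff distance from a polyhedron.*

(b) *(H) holds on $K$ for all fractional functions of degree at most two.*

(c) *Condition (2) implies $\operatorname{argmin}_K(h/g)\neq\emptyset$, for every quadratic $h$ and every affine $g$ positive on $K$.*

(d) *(H) holds on $K$ for all quadratic functions.*

(e) *(H) holds on $K$ for all convex quadratic functions.*

**Proof.** By Theorem 3.3, (a) means that $K$ is asymptotically exact.

(a) $\Rightarrow$ (b): Let $f$ be radially solvable. Lemma 2.2 provides $\lambda\in f(K)$ satisfying Theorem 4.2(a). Let $x\in K$ and $u\in K^\infty$ with $u^\top Au=u^\top Bu=0$. Then $t\mapsto f(x+tu)$ is a ratio of affine functions, and its derivative has the sign of $\langle\nabla h(x)-f(x)\nabla g(x),u\rangle$. This number is nonnegative by radial solvability. Together with (8), this gives Theorem 4.2(b). So $f$ has a minimizer.

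The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (e) are immediate, because (2) is equivalent to radial solvability.

(e) $\Rightarrow$ (a): Let $L$ be linear. If $z\in\operatorname{cl}L(K)$, then $\|Lx-z\|^2$ is radially solvable and has infimum $0$ on $K$. Hence $z\in L(K)$, and $L(K)$ is closed.

Suppose that $w\in L(K)^\infty\setminus L(K^\infty)$. Then $w\ne0$. Let $\Pi$ be the orthogonal projection onto $w^\perp$, and consider the convex quadratic function

$$q(x)=\|\Pi Lx\|^2-\langle w,Lx\rangle.$$

Take $x\in K$ and $u\in K^\infty$. If $\Pi Lu\neq0$, then $q(x+tu)\to+\infty$. Otherwise $Lu=sw$, and $s\le0$ because $w\notin L(K^\infty)$. In that case $q(x+tu)$ is nondecreasing in $t$. Thus $q$ is radially solvable.

However, $L(K)$ is closed and convex, so for each $t\ge0$ there is $x_t\in K$ with $Lx_t=Lx+tw$. Then $q(x_t)=q(x)-t\|w\|^2\to-\infty$, contradicting (e). $\square$

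Frank-Wolfe sets have no asymptotes [19, Proposition 2]. We therefore obtain the following extension of Kummer's theorem [14] for convex sets. By Example 3.6, it covers sets outside the scope of [19, Theorem 2].

**Corollary 4.5.** *A closed convex set at finite Hausdorff distance from a nonempty polyhedron is a Frank-Wolfe set iff it has no asymptotes.*

## 5. Fractional programming of higher degree

### 5.1. The cubic case

We start with polyhedra. For $g\equiv1$ the next result is known [1, 3, 12], and the induction on faces goes back to those works.

**Proposition 5.1.** *On a nonempty polyhedron $P$, (H) holds for all fractional functions of degree at most three.*

**Proof.** We use induction on $\dim P$, the case $\dim P=0$ being trivial. Let $f=h/g$ be radially solvable, and suppose that $\nu=\inf_Pf\ge-\infty$ is not attained. Then the limit of $f$ along any half-line in $P$ is greater than $\nu$.

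Let $C$ be the closed cone generated by $P\times\{1\}$. It is generated by finitely many vectors $(x,1)$ with $x\in P$ and $(v,0)$ with $v\in P^\infty$. Let $H(x,s)=s^3h(x/s)$ and $G(x,s)=s^3g(x/s)$. These are cubic forms, and $G\ge0$ on $C$.

*Step 1. For each proper face $F$ of $C$, we have $H-\mu G\ge0$ on $F$ for all sufficiently small $\mu>\nu$.*

Since $G\geq 0$, one such $\mu$ suffices. If $F\subseteq P^\infty\times\{0\}$, use Lemma 2.2. Otherwise $F$ is the closed cone over a proper face of $P$. By induction $f$ has a minimum on that face, and this minimum is greater than $\nu$.

*Step 2. A direction at infinity.*

Take $\lambda_k>\nu$ with $\lambda_k\downarrow\nu$, and let $x_k$ have least norm in $\{x\in P:f(x)\le\lambda_k\}$. Then $\|x_k\|\to+\infty$, and we may assume that $x_k/\|x_k\|\to u\in P^\infty$. By asymptotic linearity and (3), for large $k$,

$$x_k-u\in P,\qquad f(x_k-u)>f(x_k). \tag{10}$$

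Put $\xi_k=(x_k,1)/\|x_k\|$, which tends to $e=(u,0)$. For each $\mu>\nu$,

$$(H-\mu G)(\xi_k)<0\quad\text{for large }k. \tag{11}$$

Together with Step 1 for the face $P^\infty\times\{0\}$, this gives $(H-\mu G)(e)=0$ for an interval of values of $\mu$. So $H(e)=G(e)=0$. Let $\ell_H=\langle\nabla H(e),\cdot\rangle$ and $\ell_G=\langle\nabla G(e),\cdot\rangle$. Then $\ell_G\ge0$ on $C$, and as $t\to+\infty$,

$$h(x+tu)=t^2\ell_H(x,1)+O(t),\qquad g(x+tu)=t^2\ell_G(x,1)+O(t). \tag{12}$$

*Step 3. There is $\mu_1>\nu$ with $\ell_H\ge\mu_1\ell_G$ on $C$.*

It suffices to find such a number for each generator. For a generator $(v,0)$, Step 1 gives $\mu>\nu$ such that $t\mapsto(H-\mu G)(e+t(v,0))$ is nonnegative for $t\ge0$. It vanishes at $0$, so its derivative there is nonnegative.

Now consider a generator $(x,1)$. If $\ell_G(x,1)>0$, then $\ell_H(x,1)/\ell_G(x,1)=\lim_t f(x+tu)>\nu$. If $\ell_G(x,1)=0$, then $\ell_H(x,1)\ge0$, since otherwise $f(x+tu)\to-\infty$ by (12).

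*Step 4. Conclusion.*

For every $\mu<\mu_1$, the form $\ell_H-\mu\ell_G$ is nonnegative on $C$. Its zero set in $C$ is the face

$$F=\{\xi\in C:\ell_H(\xi)=\ell_G(\xi)=0\}.$$

If $F=C$, then by (12) $f$ is a ratio of affine functions on the half-line $x_k-u+\mathbb R_+u$. By (10) it is strictly decreasing there, which is impossible.

So $F$ is a proper face. By Step 1, choose $\mu\in\,]\nu,\mu_1[$ such that $Q=H-\mu G$ is nonnegative on $F$, and put $\ell=\ell_H-\mu\ell_G$. By (F3) there are a constant $\kappa$ and points $\eta_k\in F$ with $\|\xi_k-\eta_k\|\le\kappa\ell(\xi_k)$. Since $\ell(\xi_k)\to\ell(e)=3Q(e)=0$, we have $\eta_k\to e$. By the mean value theorem,

$$Q(\xi_k)=Q(\eta_k)+\ell(\xi_k)+o(\|\xi_k-\eta_k\|)\ge(1-o(1))\,\ell(\xi_k)\ge0$$

for large $k$. This contradicts (11). $\square$

Among semialgebraic convex sets, polyhedra are the only examples up to a bounded modification.

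**Theorem 5.2.** *For a nonempty closed convex semialgebraic set $K$, the following assertions are equivalent:*

(a) *There are a polyhedron $P$ and $r>0$ with $K\setminus\mathbb B_r=P\setminus\mathbb B_r$.*

(b) *(H) holds on $K$ for all fractional functions of degree at most three.*

(c) *(H) holds on $K$ for all polynomials of degree at most three.*

**Proof.** (a) $\Rightarrow$ (b): The set $K$ is the union of the compact set $K\cap[-r,r]^n$ and the polyhedra $P\cap\{\pm x_i\ge r\}$. Apply Proposition 5.1 to the nonempty ones.

The implication (b) $\Rightarrow$ (c) is trivial.

(c) $\Rightarrow$ (a): We may assume that $K$ is unbounded. By Theorem 4.4, $D=K^\infty$ is polyhedral. Fix a unit vector $u\in D$ and put $N=D^*\cap u^\perp$.

For $a\in N$, the form $\langle a,\cdot\rangle$ is radially solvable, so it attains its minimum $s(a)$ on $K$. Let $\xi(a)$ be the minimizer of least norm. The function $s$ is concave and the map $\xi$ is semialgebraic. Hence $\xi$ and $s$ are smooth on a dense subset $\Omega$ of $N$ which is open in $\operatorname{span}N$ and has finitely many connected components (see [4]).

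*Step 1. The Hessian of $s$ vanishes on $\Omega$.*

Otherwise there are $a\in\Omega$ and $c\in\operatorname{span}N$ such that $\sigma(t)=s(a+tc)$ satisfies $\sigma''(0)=-\frac12$. Put $x(t)=\xi(a+tc)$. Translating $K$ together with this curve changes $\sigma$ by an affine function, so we may assume that $x(0)=0$. Consider the linear forms

$$X=\langle c,\cdot\rangle,\qquad Y=\langle a,\cdot\rangle,\qquad Z=\langle u,\cdot\rangle.$$

For small $|t|$ we have $Y+tX\ge\sigma(t)$ on $K$, with equality at $x(t)$. It follows that $Y\ge0$ on $K$, and that

$$X(x(t))=\sigma'(t)=-\tfrac t2+O(t^2),\qquad Y(x(t))=\sigma(t)-t\sigma'(t)=\tfrac{t^2}4+O(t^3).$$

So along this curve $Y=\varphi(X)$, where $\varphi$ is smooth and $\varphi(X)=X^2-\gamma X^3+O(X^4)$ for some $\gamma\in\mathbb R$.

We claim that there is $M>0$ such that

$$X^2\le Y(1+\gamma X+MY)\quad\text{on }K. \tag{13}$$

Fix a small $\delta>0$. At a point of $K$ with $|X|\le\delta$, choose $t$ with $\sigma'(t)=X$. Then $Y\ge\sigma(t)-tX=\varphi(X)\ge X^2/2$. Therefore, for a suitable constant $M$,

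$$Y(1+\gamma X)\ge\varphi(X)(1+\gamma X)=X^2+O(X^4)\ge X^2-MY^2.$$

At a point $x\in K$ with $|X|>\delta$, apply the inequality $Y\ge X^2/2$ to $\delta x/|X|\in K$. This gives $|X|\le2Y/\delta$, so $X^2-\gamma XY\le MY^2$ after enlarging $M$. This proves (13).

Now define the cubic polynomial

$$p=YZ^2-2XZ+1+\gamma X+(M+1)Y.$$

At points of $K$ with $Y=0$, (13) gives $X=0$ and $p=1$. At points with $Y>0$,

$$p=Y\Big(Z-\frac XY\Big)^2+\Big(1+\gamma X+MY-\frac{X^2}Y\Big)+Y>0.$$

As $t\uparrow0$ we have $x(t)\to0$, while $X/Y\to+\infty$ and $X^2/Y\to1$ at $x(t)$. Since $X(u)=Y(u)=0$ and $Z(u)=1$, there is $\tau(t)\ge0$ such that $Z=X/Y$ at the point $x(t)+\tau(t)u\in K$. At these points $p\to0$. Thus $p$ is positive on $K$ with infimum $0$, which contradicts (c).

*Step 2. There is a finite set $E_u\subseteq K$ such that $K\subseteq P_u+\mathbb Ru$, where $P_u=\operatorname{conv}E_u+D$.*

Choose a point $a_j$ in each component of $\Omega$, and let $E_u$ consist of the points $\xi(a_j)$. On the component of $a_j$, the function $s$ is affine by Step 1. It is at most $\langle\cdot,\xi(a_j)\rangle$, with equality at $a_j$, so the two functions coincide there. Hence, for $x\in K$,

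$$\langle a,x\rangle\ge\min_{y\in E_u}\langle a,y\rangle$$

for all $a\in\Omega$, and by continuity for all $a\in N$. The linear forms bounded below on the polyhedron $P_u+\mathbb Ru$ are exactly those given by $N$. The inclusion follows by separation.

*Step 3. Conclusion.*

Write $P_u=\{x:\langle c_i,x\rangle\ge\gamma_i,\ \forall i\}$ with finitely many inequalities. Then $\langle c_i,u\rangle\ge0$. The inequalities with $\langle c_i,u\rangle=0$ hold on $K$ by Step 2. The others hold whenever $\|x\|$ is large and $x/\|x\|$ lies in a suitable open neighborhood $U_u$ of $u$.

Cover the unit vectors of $D$ by finitely many sets $U_u$, and let $E$ be the union of the corresponding sets $E_u$. Every point of $K$ of sufficiently large norm has its direction in one of these neighborhoods. It therefore belongs to the polyhedron $P=\operatorname{conv}E+D\subseteq K$. $\square$

For instance, $\{x\in\mathbb R^3:x_1^2\le x_2\le1,\ x_3\ge0\}$ is asymptotically linear. On it, $x_2x_3^2-2x_1x_3+1+x_2$ is positive and has infimum $0$; compare [17, Example 2].

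The next example shows that semialgebraicity cannot be omitted in (c) $\Rightarrow$ (a).

**Example 5.3.** Let $w_k=(4^{-k},8^{-k})$ for $k\ge0$, let $C=\operatorname{conv}\{0,w_0,w_1,\dots\}$, and let $K=C\times\mathbb R_+$. The compact set $C$ has infinitely many extreme points, so (a) fails.

To check (c), let $p(w,z)=\alpha z^3+\ell(w)z^2+q(w)z+r(w)$ be a radially solvable polynomial of degree at most three. Then $\ell$ is affine and $\alpha\ge0$. If $\alpha>0$, then $p$ is coercive on $K$.

Let $\alpha=0$. Then $\ell\ge0$ on $C$, and $q\ge0$ on $F=C\cap\{\ell=0\}$. Put $q_-=\max\{-q,0\}$. The function $\psi(w)=\min_{z\ge0}p(w,z)$ equals $r$ on $F$, and $r-q_-^2/(4\ell)$ on $C\setminus F$. It suffices to show that $\psi$ is continuous. This is clear if $F=\emptyset$ or $F=C$. Otherwise there is a constant $\kappa$ with

$$q_-\le\kappa\operatorname{dist}(\cdot,F),\qquad\operatorname{dist}(\cdot,F)^{3/2}\le\kappa\ell\qquad\text{on }C.$$

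The first bound holds because $q$ is Lipschitz on $C$. By convexity, the second need only be checked at the extreme points, and hence only at $w_k$ for large $k$. There it is clear if $\ell(0)>0$. If $\ell(0)=0$, then $\operatorname{dist}(w_k,F)\le2\cdot4^{-k}$, and $\ell(w_k)\ge\varepsilon8^{-k}$ for some $\varepsilon>0$ and large $k$.

Hence $q_-^2/\ell\le\kappa^3\operatorname{dist}(\cdot,F)^{1/2}$ on $C\setminus F$, and $\psi$ is continuous. $\square$

### 5.2. Degree four and above

The remaining degrees are settled by the classical quartic example of [9].

**Proposition 5.4.** *Let $d\ge4$ and let $K$ be nonempty, closed and convex. Then (H) holds on $K$ for all fractional functions (equivalently, all polynomials) of degree at most $d$ iff $K$ is compact or one-dimensional.*

**Proof.** Sufficiency is clear, since an unbounded one-dimensional $K$ is a union of at most two half-lines.

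Suppose that $K$ is unbounded and $\dim K\ge2$. After an affine change of coordinates, $0\in K$, $e_1\in K$ and $e_2\in K^\infty$. The polynomial $(x_1x_2-1)^2+x_1^2$ is positive, hence radially solvable. For $0<s\le1$ it equals $s^2$ at $se_1+s^{-1}e_2\in K$, so its infimum on $K$ is not attained. $\square$
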